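# The critical radius for postponing the choice of penalty parameter and step length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Villas-Bôas and Perin write the predictor-corrector step of a feasible interior-point method for linear programming as a quadratic function of the penalty parameter μ. They then choose μ and a step length α ∈ (0,1] to minimize the duality gap within a neighborhood of the central path. We determine how wide this neighborhood can be. With the Euclidean neighborhood of radius θ < 1, the method converges on every problem if and only if θ ≤ θ\* = 0.7891…, and it takes $O(\sqrt nL)$ iterations for fixed θ < θ\*. For each θ ∈ (θ\*,1) we construct a four-dimensional linear program on which the first iteration, taken from the central path, leads to a trap: no later choices of μ and α that respect the neighborhood bring the gap down to half its initial value. If α is fixed at 1, the method takes $O(\sqrt nL)$ iterations for fixed θ ≤ 0.72. It can break down at its second iteration for every θ ∈ [0.735,1), and in every $\ell_\infty$ or one-sided neighborhood of fixed radius less than 1.

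## 1. Introduction

Primal-dual methods usually fix the penalty parameter μ before computing a direction. Villas-Bôas and Perin [11] reverse this order. Their predictor-corrector direction is a quadratic polynomial in μ, so μ and the step length α can be selected afterwards, by minimizing the next duality gap over a neighborhood of the central path. For plain Newton steps with α = 1 this is the largest step algorithm [4].

A wider neighborhood gives this subproblem a better optimal value, so it is natural to ask how far it can be widened. The sufficient condition for convergence in [11, Theorem 7] is verified there for the Euclidean radius 1/4, and it cannot hold for radii of 1/2 or more. The Euclidean implementations in [11] use the radius 3/4. They come in two versions, with α free and with α = 1. In the experiments the optimal α was always 1, which the authors tentatively attribute to the feasibility of the iterates.

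We prove the following for the feasible primal-dual algorithm of [11]. The radius θ ∈ (0,1) is fixed, $n$ is the number of variables, and the gap is to be reduced by the factor $2^{-L}$.

| Neighborhood | Step length | $O(\sqrt nL)$ iterations | Can fail from a central start |
|---|---|---|---|
| Euclidean | α ∈ (0,1] | θ < θ\* = 0.7891… | θ > θ\* |
| Euclidean | α = 1 | θ ≤ 0.72 | θ ≥ 0.735 |
| $\ell_\infty$ or one-sided | α = 1 | no θ | every θ |

At θ = θ\* the version with free α still converges. At the implemented radius 3/4, the two versions that behaved identically in the experiments are separated: one is polynomial, and the other can fail. The last row contradicts [11, Theorem 9] and the $O(nL)$ bound derived from it for full steps. The proof given there uses a Euclidean bound on $xz-\mu e$ that its hypothesis does not provide.

The closest earlier work is by Cartis [2], who showed that this direction can fail to converge whatever step lengths are used. In her examples μ follows a prescribed rule and the starting points are off the central path. Salahi, Peng and Terlaky [8] showed that a feasible version of Mehrotra's method [5] can be forced to take very small steps, and they repaired it with a safeguard on μ. Our examples start exactly on the central path, and after one iteration no rule for μ can rescue them. They also differ from the iteration lower bounds in [1, 3, 7, 10], which concern slow convergence. We borrow the device of repeating constraints many times from [3].

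The main difficulty is to make an optimizing method walk into a bad point. We use a small problem on which one long corrected step lands exactly on the central path. Many copies of this problem force the optimizer to take that step, and a weak coupling then carries the remaining coordinates to any configuration we prescribe.

Sections 2 and 3 describe the steps and the algorithm, and section 4 proves convergence. Section 5 builds the bad configurations, section 6 shows how they are reached, and section 7 proves the failure results.

## 2. Second degree steps and neighborhoods

Consider $\min\{c^Tx: Ax=b,\ x\ge0\}$ with $x\in\mathbb R^n$, and let $z=c-A^Ty$ be the dual slack. The letters $b,c,y$ will later be reused for scalars. Products, quotients and roots of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.

At a strictly feasible pair $(x,z)$ put $\bar\mu=x^Tz/n$, and write the penalty parameter as $\mu=(1-\tau)\bar\mu$. The directions $\delta x,\Delta x\in\ker A$ and $\delta z,\Delta z\in(\ker A)^\perp$ are defined by

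$$z\,\delta x+x\,\delta z=\mu e-xz,\qquad z\,\Delta x+x\,\Delta z=\mu e-xz-\delta x\,\delta z. \tag{1}$$

The next point is $(\hat x,\hat z)=(x,z)+\alpha(\Delta x,\Delta z)$. By orthogonality,

$$\hat x^T\hat z=(1-\alpha\tau)\,x^Tz. \tag{2}$$

Let $w=xz/\bar\mu$, $u=w-e$ and $v=\sqrt w$, so that $e^Tu=0$. Multiply primal vectors by $v/x$ and dual vectors by $v/z$. Then $\ker A$ becomes a subspace $V$. With $P,Q$ the orthogonal projections onto $V,V^\perp$, the four directions become

$$p=Pr,\quad q=Qr,\quad \tilde p=P(r-h/v),\quad \tilde q=Q(r-h/v), \tag{3}$$

where $r=-(u+\tau e)/v$ and $h=pq$. Consequently

$$\hat x\hat z/\bar\mu=(v+\alpha\tilde p)(v+\alpha\tilde q)=(1-\alpha\tau)e+(1-\alpha)u-\alpha h+\alpha^2\tilde p\tilde q. \tag{4}$$

The reflection $R=P-Q$ gives $h=(r^2-(Rr)^2)/4$. We also use the inequality of Mizuno, Todd and Ye [6], which is Lemma 4 in [11]:

$$\|(Pd)(Qd)\|\le\|d\|^2/\sqrt8\quad\text{for every } d\in\mathbb R^n. \tag{5}$$

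For $0<\theta<1$, the neighborhoods $\mathcal N_2(\theta)$, $\mathcal N_\infty(\theta)$ and $\mathcal N_\infty^-(\theta)$ consist of the strictly feasible pairs with $\|u\|\le\theta$, $\|u\|_\infty\le\theta$ and $u\ge-\theta e$, respectively. The parameter β of [11, section 4] is $1-\theta$.

## 3. Algorithm

Given a neighborhood $\mathcal N$, call a pair $(\alpha,\tau)\in(0,1]\times(-\infty,1]$ *admissible* if $(\hat x,\hat z)\in\mathcal N$. Fix $\eta\in(0,1]$, the accuracy with which the subproblem is solved.

**Step 0.** Start at a point of $\mathcal N$.

**Step 1.** Stop if the gap is at most $2^{-L}$ times its initial value.

**Step 2.** Compute the coefficients of the quadratic map $\tau\mapsto(\Delta x,\Delta z)$.

**Step 3.** Choose an admissible pair for which $\alpha\tau$ is at least η times its supremum over all admissible pairs.

**Step 4.** Move to $(\hat x,\hat z)$ and return to step 1.

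The *full step version* allows only α = 1 in step 3.

The Euclidean subproblem displayed in [11] measures distance from the target μe rather than from the new mean. Accordingly, say that a pair passes the *target test* if $\tau\ge0$, $\hat x,\hat z>0$ and $\|\hat x\hat z-\mu e\|\le\theta\mu$. Such a pair is admissible for $\mathcal N_2(\theta)$. Indeed, the new mean is at least μ and gives the multiple of $e$ nearest to $\hat x\hat z$. For α = 1 and τ ≥ 0 the two tests agree. Our convergence proofs produce pairs that pass the target test, and our failure results cover all admissible pairs. The results therefore hold with either test.

## 4. Convergence results

Define

$$\Theta(t)=\frac{4(1+t^2)^{3/2}}{5+t+4t^2},\qquad \theta^*=\min_{t\ge0}\Theta(t).$$

The derivative of Θ has the sign of $4t^3+2t^2+7t-1$. So the minimizer is unique, $t^*=0.1361\ldots<1/7$, and $\theta^*=0.7891\ldots$

Let $0<a<1$, $b=ta\ge0$ and $\rho=\sqrt{a^2+b^2}$. Clearing denominators shows that

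$$\frac{a^2(a+b)}{4(1-a)}-\rho^2\quad\text{has the sign of}\quad\rho-\Theta(t). \tag{6}$$

**Lemma 1.** *If $\tau=0$ and $0<\|u\|\le\theta^*$, then $-u^Th<\|u\|^3/\theta^*$.*

**Proof.** Put $\rho=\|u\|$, $b=u_j=\max_iu_i$ and $a=\sqrt{\rho^2-b^2}$. Since $e^Tu=0$, both $a$ and $b$ are positive, and $u_i\ge-a$ for all $i$. We have $e^Th=0$ and $h\le r^2/4$, and $(b-u_i)/(1+u_i)$ decreases with $u_i$. Hence

$$-u^Th=\sum_{i\ne j}(b-u_i)h_i\le\sum_{i\neq j}\frac{(b-u_i)u_i^2}{4(1+u_i)}\le\frac{a^2(a+b)}{4(1-a)}.$$

For fixed $t=b/a$, the last expression divided by $\rho^3$ increases with ρ. By (6), this quotient equals $1/\Theta(t)$ at $\rho=\Theta(t)$. Therefore $-u^Th\le\rho^3/\Theta(t)\le\rho^3/\theta^*$.

Equality throughout would require that $t=t^*$ and that $-a$ and $b$ be the only nonzero entries of $u$. But then $e^Tu=0$ gives $t=1$. ∎

**Theorem 2.** *If $\theta<\theta^*$, then at every point of $\mathcal N_2(\theta)$ some pair passes the target test with*

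$$\alpha\tau\ge c\,\theta^3(\theta^*-\theta)^3/\sqrt n,$$

*where $c>0$ is an absolute constant. For fixed θ and η, the algorithm therefore stops in $O(\sqrt nL)$ iterations. If $\theta=\theta^*$, it converges linearly, at a rate depending only on $n$ and η.*

**Proof.** Let $h^0$ be the value of $h$ at τ = 0. There is $\gamma\in(0,1]$ such that $-u^Th^0\le(1-\gamma)\|u\|^2$ throughout the neighborhood. For $\theta<\theta^*$, Lemma 1 gives $\gamma=1-\theta/\theta^*$. For $\theta=\theta^*$, it gives γ depending only on $n$: apply it directly when $\|u\|\le\theta^*/2$, and use compactness of the set of remaining pairs $(u,P)$.

Take $\tau=t/\sqrt n$ with $0\le t\le1$. Since $w\ge e/5$, the vectors in (3) have norms bounded by absolute constants. Also $\|h^0\|=O(\|u\|)$ and $\|h-h^0\|=O(t)$. In particular,

$$\|u-\alpha(u+h^0)\|^2\le\|u\|^2\bigl(1-2\alpha\gamma+O(\alpha^2)\bigr).$$

By (4), there is an absolute constant $C\ge1$ with

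$$\|\hat x\hat z/\bar\mu-(1-\tau)e\|\le\theta(1-\alpha\gamma)+C(\alpha^2+t).$$

Enlarge $C$ so that $\alpha\le1/C$ ensures $\hat x,\hat z>0$. Choose $\alpha=\theta\gamma/(2C)$ and $t=\alpha^2/2$. The right side is then $\theta-Ct\le\theta(1-\tau)$, so the target test is passed. Finally $\alpha\tau=\alpha^3/(2\sqrt n)$, and (2) gives the rate. ∎

Note that without the corrector the term $-\alpha h$ is absent from (4). The same argument then works for every θ < 1, with $C$ depending on θ. The critical radius is thus an effect of the corrector.

**Theorem 3.** *If $\theta\le0.72$, then at every point of $\mathcal N_2(\theta)$ the pair $(1,c\theta/\sqrt n)$ passes the target test, where $c>0$ is an absolute constant. For fixed θ and η, the full step version therefore stops in $O(\sqrt nL)$ iterations.*

**Proof.** For α = 1, (4) reads $\hat x\hat z/\bar\mu=(1-\tau)e+E$, where $E=\tilde p\tilde q-pq$.

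First let τ = 0. Put $g=h/v$ and $B(d,d')=(dd'-(Rd)(Rd'))/4$. Then

$$E=B(r-g,r-g)-B(r,r)=-2B(g,r-g/2).$$

Polarization and (5) give

$$\sqrt8\,\|E\|\le\|g\|^2+\|r-g/2\|^2=\sum_i\frac{u_i^2+u_ih_i+\frac54h_i^2}{1+u_i}.$$

The sum is a convex function of $(Rr)^2$, a nonnegative vector whose entries add up to $\|r\|^2$. It is therefore bounded by its value at a vertex of that simplex. At such a vertex there is an index $j$ with $h_i=r_i^2/4$ for $i\ne j$ and $h_j=-\sum_{i\ne j}r_i^2/4$.

Let $b=|u_j|$, $a=\sqrt{\|u\|^2-b^2}$ and $H=a^2/(4(1-a))$. Then $|h_j|\le H$. A term with $i\ne j$ equals $u_i^2\varphi(-u_i/(1+u_i))$, where

$$\varphi(\omega)=(1+\omega)(1-\omega/4+5\omega^2/64).$$

Since $64\varphi'(\omega)=48-22\omega+15\omega^2>0$, we obtain

$$\sqrt8\,\|E\|\le F(a,b):=a^2\varphi\Bigl(\frac a{1-a}\Bigr)+\frac{b^2+bH+\frac54H^2}{1-b}.$$

The function $F$ increases in each argument. Six evaluations thus bound it on the arc $a^2+b^2=0.72^2$.

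| $b$ in | [0, .12] | [.12, .23] | [.23, .40] | [.40, .58] | [.58, .68] | [.68, .72] |
|---|---|---|---|---|---|---|
| $a\le$ | .72 | .71 | .683 | .60 | .43 | .24 |
| $F\le$ | 2.01 | 2.00 | 2.01 | 1.99 | 1.93 | 1.98 |

Moreover $F(\lambda a,\lambda b)\le\lambda^2F(a,b)$ for $0\le\lambda\le1$. Hence $\|E\|\le2.01\,\theta/(0.72\sqrt8)\le0.99\,\theta$.

Passing to $\tau=c\theta/\sqrt n$ changes $E$ by $O(c\theta)$. So $\|E\|\le\theta(1-\tau)$ for a small absolute $c$.

It remains to check positivity. Replace $(u,\tau)$ by $(\lambda u,\lambda\tau)$, keeping $P$ fixed. The same bound makes the new products positive for all $\lambda\in[0,1]$. Both factors equal $e$ at λ = 0, so by continuity both are positive at λ = 1. ∎

## 5. Local models

We now describe what a few coordinates of a large problem should look like for the method to fail.

A *model* is a triple $(w,V,f)$, where $w\in\mathbb R^m$ is positive, $V\subset\mathbb R^m$ is a subspace and $f\in V$. The mean of $w$ need not be 1. With $v=\sqrt w$, $r=(e-w)/v$ and a real parameter $s$, define

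$$p=Pr-sf,\quad q=r-p,\quad \tilde p=P(r-pq/v)-sf,\quad \tilde q=r-pq/v-\tilde p. \tag{7}$$

The new products are $\hat w=(v+\alpha\tilde p)(v+\alpha\tilde q)$. For $f=0$ this is (3) with τ = 0. Later $s$ will be a large multiple of τ, and $sf$ will be the influence of the rest of the problem. In a direct sum of models, the summands share α and $s$.

Our first model penalizes changes in μ. Let $\ell=(3/5,-4/5)$ and $0\le k\le1$. The *guard* $G(k)$ has $w=(1+k,1+k)$, $V=\operatorname{span}\{\ell\}$ and $f=\ell$.

**Lemma 4.** *In $G(k)$, the coefficient of $s^2$ in $\tilde p_1$ is negative. If $v+\alpha\tilde p\ge-e$, then*

$$\|\hat w-e\|^2-\|w-e\|^2\ge k\alpha(1+s^2)-30k\alpha.$$

**Proof.** The coefficient of $s^2$ in $\tilde p$ is $P(\ell^2)/\sqrt{1+k}=-37\ell/(125\sqrt{1+k})$.

Write $\tilde p=t\ell$. The hypothesis gives $|\alpha t|\le\frac53(1+\sqrt2)<4.1$. We also have $|\ell^Tr|\le1/5$ and $\ell^Tq=\ell^T\tilde q=s$. Hence

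$$e^T(\hat w-w)=\alpha(s^2-s\,\ell^Tr-2k+s\alpha t)\ge\alpha(s^2-5|s|-2)\ge\alpha\Bigl(\frac{1+s^2}2-15\Bigr).$$

By convexity, $\|\hat w-e\|^2-\|w-e\|^2\ge2k\,e^T(\hat w-w)$. ∎

Our second model attains the estimate in the proof of Lemma 1. For $0\le b<a<1$, the *core* $J(a,b)$ has $w=(1-a,1+b)$ and $f=0$, and $V$ is spanned by $r+(0,\|r\|)$.

**Lemma 5.** *(i) If $0.735\le a\le0.8$ and α = 1, then $\|\hat w-e\|>a$ in $J(a,0)$.*

*(ii) Let $b=t^*a$ and $\rho=\sqrt{a^2+b^2}\in(\theta^*,1)$. There is $c(\rho)>0$, continuous in ρ, such that in $J(a,b)$*

$$\|\hat w-e\|^2\ge\rho^2+c(\rho)\alpha$$

*whenever $\alpha\in(0,1]$ and both $v_1+\alpha\tilde p_1$ and $v_1+\alpha\tilde q_1$ are at least $-v_1$.*

**Proof.** Since $Rr=(0,\|r\|)$, we have $pq=H(1,-1)$ with $H=a^2/(4(1-a))$. Thus

$$\tilde p+\tilde q=\bigl((a-H)/v_1,\ (H-b)/v_2\bigr).$$

By orthogonality, $\tilde p\tilde q=\tilde H(1,-1)$ for a scalar $\tilde H$. The first row of $R$ is a unit vector orthogonal to $r=(a/v_1,-b/v_2)$, which gives

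$$4\tilde H=\frac{(a-H)^2}{w_1}-\frac{H^2(a-b)^2}{a^2w_2+b^2w_1}. \tag{8}$$

With $y=\alpha H-\alpha^2\tilde H$, formula (4) becomes

$$\hat w-e=(1-\alpha)(-a,b)+y(-1,1). \tag{9}$$

(i) Here (8) gives $y=aH(2-H)/(4(1-a))$. Since $1/2<H\le0.8$, we have $H(2-H)>3/4$. Also $4(1-a)\le1.06<3\sqrt2/4$. Therefore $\sqrt2\,y>a$.

(ii) By (6), $H(a+b)>\rho^2$. We claim that $y\ge\alpha\min(H,a)$.

If $H\ge a$, the sum of the two factors of $\hat w_1$ lies in $[-2v_1,2v_1]$. Hence $\hat w_1\le w_1$, which by (9) means $y\ge\alpha a$.

If $H<a$, then $w_1>1/5$ and $0<a-H<b(a-b)/(a+b)$. Using $a^2w_2+b^2w_1\le\rho^2w_2$ and $b^2<\rho^2/49$ in (8), we get

$$4\tilde H\le\Bigl(\frac{a-b}{a+b}\Bigr)^2\Bigl(\frac{b^2}{w_1}-\frac{\rho^2}{w_2}\Bigr)<0.$$

So $y\ge\alpha H$, and the claim holds.

The norm of (9) increases with $y\ge0$. Substituting $y=\alpha\min(H,a)$ and dropping the nonnegative term in $\alpha^2$ proves the inequality, with

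$$c(\rho)=2\bigl(\min(H,a)(a+b)-\rho^2\bigr).$$

This is positive because both $H(a+b)$ and $a(a+b)$ exceed $\rho^2$. ∎

Models will be realized only approximately. A *ζ-perturbation* of a model consists of:

- vectors $v^x,v^z$ within ζ of $v$;
- quadratic polynomials $p'(s),q'(s)$ whose coefficients are within ζ of those of $\tilde p,\tilde q$;
- a number $\kappa\in[0,\zeta]$.

Its new point and normalized products are

$$\hat v^x=v^x+\alpha p'(s),\qquad\hat v^z=v^z+\alpha q'(s),\qquad w^+=\hat v^x\hat v^z/(1-\kappa\alpha s).$$

**Lemma 6.** *In each case below there are a model with $\dim V=2$ and a number $\zeta>0$ such that the conclusion holds for all ζ-perturbations and all real $s$.*

*(a) For $\theta^*<\theta<1$, the model has $\|w-e\|=\theta$. For some $k>0$ depending only on θ, the conditions $\alpha\in(0,1]$ and $\hat v^x,\hat v^z\ge0$ imply*

$$\|w^+-e\|^2-\|v^xv^z-e\|^2\ge\tfrac k2\,\alpha(1+s^2).$$

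*(b) For $0.735\le\theta\le0.8$, the model has $\|w-e\|<\theta$. If α = 1 and $\hat v^x\ge0$, then $\|w^+-e\|>\theta$.*

*(c) For $0<\theta<1$, the model has $\|w-e\|_\infty<\theta$. If α = 1, then $\hat v^x$ has a negative entry.*

**Proof.** Each model will contain a guard. For small ζ, the negative leading coefficient in Lemma 4 shows that $\hat v^x\ge0$ forces

$$\lambda:=\alpha(1+s^2)\le\Lambda,$$

where Λ depends only on the model. Then $\hat v^x$, $\hat v^z$ and $w^+$ are within $O(\zeta)$ of the corresponding vectors of the model.

(a) Take $J(a,t^*a)\oplus G(k)$ with $\rho^2+2k^2=\theta^2$. Choose $k>0$ so small that $\rho>\theta^*$ and $30k\le c(\rho)$. For small ζ, nonnegativity of $\hat v^x,\hat v^z$ implies the hypotheses of Lemmas 4 and 5(ii). Adding their conclusions, the squared distance to $e$ increases by at least $k\lambda$ in the model.

This increase is a smooth function of the perturbation data and of the triple $(\alpha,\alpha s,\alpha s^2)\in[-\Lambda,\Lambda]^3$. It vanishes whenever the triple is zero. A ζ-perturbation therefore changes it by $O(\zeta\lambda)$, which is at most $k\lambda/2$ for small ζ.

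(b) Take $J(a,0)\oplus G(0)$. By Lemma 5(i) and continuity, some $a$ slightly below θ gives $\|\hat w-e\|>\theta$ on the core alone, independently of $s$. This strict inequality persists for small ζ.

(c) Take the direct sum of $G(0)$ and the following model in $\mathbb R^{M+2}$:

$$w=(1,1,1+\tfrac\theta2,\dots,1+\tfrac\theta2),\qquad V=\operatorname{span}\{(1,-1,M^{-1/2},\dots,M^{-1/2})\},\qquad f=0.$$

Here $r=(0,0,r_3,\dots,r_3)$, where $r_3<0$ does not depend on $M$. We have $p_1q_1=p_2q_2$, and $p_iq_i=2r_3^2/9$ for $i\ge3$. Hence $\tilde p_1\le\sqrt M\,r_3/3$. For large $M$ this gives $v_1+\tilde p_1\le-1$, and the entry stays negative for small ζ. ∎

## 6. Reaching a model from the central path

Put $\tau_0=5/12$. Define four vectors in $\mathbb R^{112}$ as follows. The table gives their first 56 coordinates. The other 56 are the *mirror images* of these, obtained by exchanging the roles of $x$ and $z$.

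| Copies | $24\,\delta x_D$ | $24\,\delta z_D$ | $24\,\Delta x_D$ | $24\,\Delta z_D$ |
|---|---|---|---|---|
| 50 | −4 | −6 | −3 | −8 |
| 1 | 30 | −40 | 60 | −20 |
| 5 | 0 | −10 | −10 | 0 |

The *driver* is the problem with $\ker A=\mathcal D:=\operatorname{span}\{\delta x_D,\Delta x_D\}$ and feasible point $x=z=e$. Set $x_D^\circ=e+\Delta x_D$ and $z_D^\circ=e+\Delta z_D$.

**Lemma 7.** *(i) The four vectors solve (1) at $(e,e)$ for $\tau=\tau_0$, and $x_D^\circ z_D^\circ=\frac7{12}e$.*

*(ii) Among the steps from $(e,e)$ with $\alpha\tau\ne0$, only $(1,\tau_0)$ makes all the new products equal.*

*(iii) Let $(x',z')\in\mathcal D\times\mathcal D^\perp$ solve $z_D^\circ x'+x_D^\circ z'=-\frac7{12}e$. Then $\delta z_D,\Delta z_D,z'$ are linearly independent.*

**Proof.** (i) Put $h=\delta x_D\delta z_D$ and $j=\delta x_D\Delta z_D+\delta z_D\Delta x_D$. The table gives

$$\delta x_D+\delta z_D=-\tau_0e,\qquad\Delta x_D+\Delta z_D=-\tau_0e-h,\qquad\Delta x_D\Delta z_D=h.$$

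Also $e^Th=e^Tj=0$, because $50\cdot24-1200=0$ and $50\cdot50-3000+5\cdot100=0$. By mirror symmetry, $\delta z_D$ and $\Delta z_D$ are orthogonal to $\mathcal D$. This proves (i).

(ii) At a central point the predictor is linear in τ. So for $\tau=t\tau_0$ the corrected direction is

$$t\,\delta x_D+t^2(\Delta x_D-\delta x_D), \tag{10}$$

and likewise for $z$. By (4), a product in the third row of the table differs from the mean by $\alpha^2\tau_0^2t^3(1-t)$. Hence $t=1$. A product in the first row then differs from the mean by $(\alpha^2-\alpha)/24$, so α = 1.

(iii) The first two vectors are independent. If $z'$ were in their span, $e$ would be a combination of $z_D^\circ\delta x_D$, $z_D^\circ\Delta x_D$, $x_D^\circ\delta z_D$ and $x_D^\circ\Delta z_D$. Averaging each coordinate with its mirror image would give

$$e=a(j-\tau_0e)+b(h-\tau_0e)$$

for some scalars $a,b$. Since $j$ and $h$ have zero sum, $aj+bh=0$. The third row gives $a=0$ and then the first gives $b=0$, a contradiction. ∎

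We next attach $m$ coordinates to $N$ copies of the driver. Subscripts $D$ and $C$ denote the two parts of a vector in $\mathbb R^{112}\times\mathbb R^m$. Given a subspace $\mathcal C\subset\mathbb R^m$, a *coupling* is a linear map $T:\mathbb R^{112}\to\mathbb R^m$ with $T\mathcal D\subset\mathcal C^\perp$ and $T\mathcal D^\perp\subset\mathcal C$. Put $\nu=1/N$ and

$$S(\xi,\pi)=(\xi-\nu T^T\pi,\ \pi+T\xi).$$

Give the first 112 coordinates weight $N$ in the inner product. Then $S$ is the identity plus a skew-adjoint map, so it is injective.

For $(\xi,\pi)\in\mathcal D\times\mathcal C$ and $(\xi',\pi')\in\mathcal D^\perp\times\mathcal C^\perp$, the weighted product of the two images is

$$N\xi^T\xi'+\pi^T\pi'+(T\xi)^T(T\xi')+\nu(T^T\pi)^T(T^T\pi').$$

Each term is zero, because the coupling conditions also give $T^T\mathcal C\subset\mathcal D^\perp$ and $T^T\mathcal C^\perp\subset\mathcal D$.

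Let $n=112N+m$. Choose $A$ whose kernel consists of the vectors of $S(\mathcal D\times\mathcal C)$ with their first part repeated $N$ times. Define

$$\mathrm{LP}(T,N):\qquad\min\{e^Tx:\ Ax=Ae,\ x\ge0\}.$$

Its feasible region has dimension $2+\dim\mathcal C$, and $x=z=e$ lies on its central path.

At a positive point where the $N$ copies agree, each system in (1) reduces to

$$zX+xZ=\text{right side},\qquad X\in S(\mathcal D\times\mathcal C),\quad Z\in S(\mathcal D^\perp\times\mathcal C^\perp). \tag{11}$$

This square system is nonsingular by weighted orthogonality, and repeating its solution solves the full system. So the copies agree at all iterates, and we may work in the fixed space $\mathbb R^{112+m}$, with

$$\bar\mu=\frac{x_D^Tz_D+\nu\,x_C^Tz_C}{112+\nu m}.$$

System (11) is also nonsingular at ν = 0. There one first solves the driver's own system, and then solves for the remaining coordinates subject to

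$$X_C-TX_D\in\mathcal C,\qquad Z_C-TZ_D\in\mathcal C^\perp. \tag{12}$$

Thus the coefficients of the direction are smooth functions of $(x,z,T,\nu)$ for $x,z>0$ and $\nu\ge0$.

**Lemma 8.** *Given a model $(w,V,f)$ and $\zeta>0$, there are a subspace $\mathcal C$ with $\dim\mathcal C=\dim V$, a coupling $T^\circ$, and constants $K,K'\ge1$ and $\varepsilon\in(0,1]$ with the following properties.*

*(i) For $T=T^\circ$ and ν = 0, the step $(1,\tau_0)$ from $(e,e)$ gives a positive point $(x^\circ,z^\circ)$ with $x_C^\circ z_C^\circ=\frac7{12}w$. Every $w'$ near $w$ is obtained in the same way from a coupling that tends to $T^\circ$ as $w'\to w$.*

*(ii) Suppose $(x,z)$, $T$ and $\nu\ge0$ are within ε of $(x^\circ,z^\circ)$, $T^\circ$ and 0. Put $\tau=s/K$. Then $\bar\mu>1/2$ and $\|(\Delta x,\Delta z)\|\le K'(1+s^2)$. Moreover, after multiplying primal vectors by $\sqrt{z^\circ/(\bar\mu x^\circ)}$ and dual vectors by $\sqrt{x^\circ/(\bar\mu z^\circ)}$, the $C$-parts of the point and of the direction form a ζ-perturbation of the model, with $\kappa=1/K$.*

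**Proof.** Set $\delta x_C=\Gamma e$ and $\delta z_C=-\tau_0e-\delta x_C$. For large Γ there are vectors $0<x_C^\circ<z_C^\circ$ with

$$x_C^\circ+z_C^\circ=(2-\tau_0)e-\delta x_C\delta z_C,\qquad x_C^\circ z_C^\circ=\tfrac7{12}w. \tag{13}$$

Put $\Delta x_C=x_C^\circ-e$, $\Delta z_C=z_C^\circ-e$ and $\mathcal C=\operatorname{diag}(\sqrt{x_C^\circ/z_C^\circ})\,V$. Let Π be the orthogonal projection onto $\mathcal C$. Define $T^\circ$ by

$$\delta x_D\mapsto(I-\Pi)\delta x_C,\qquad\Delta x_D\mapsto(I-\Pi)\Delta x_C,$$

$$\delta z_D\mapsto\Pi\,\delta z_C,\qquad\Delta z_D\mapsto\Pi\,\Delta z_C,\qquad z'\mapsto K\,\Pi\Bigl(f\sqrt{7z_C^\circ/(12x_C^\circ)}\Bigr),$$

and by zero on the orthogonal complement of these five vectors. They are independent by Lemma 7(iii), so $T^\circ$ is a well-defined coupling.

The prescribed directions satisfy (1) and (12), which proves the first claim in (i). The roots in (13) are simple, so they move continuously when $w$ is replaced by $w'$. Redefining the coupling while keeping $\mathcal C$ fixed proves the second claim.

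For (ii), first take $(x,z,T,\nu)=(x^\circ,z^\circ,T^\circ,0)$. The scaling sends $x_C^\circ$ and $z_C^\circ$ to $v$, and it sends $\mathcal C,\mathcal C^\perp$ to $V,V^\perp$. The driver is centered, so its predictor is $\tau(x',z')$. Its corrected direction is $\tau(x',z')+\tau^2(x'',z'')$ for fixed vectors $x'',z''$.

Substitute $\tau=s/K$ in (12). After scaling, the shift $\tau T^\circ z'$ equals $sf$ modulo $V^\perp$. All other shifts have coefficients $O(1/K)$ as polynomials in $s$, since $\|T^\circ\|=O(K)$ and the restriction of $T^\circ$ to $\mathcal D$ does not depend on $K$. The scaled right side of the predictor is $((1-s/K)e-w)/v$.

Hence the coefficients of the scaled direction tend to those of (7) as $K\to\infty$. Fix $K$ so that we have a ζ/2-perturbation. All of (ii) then follows by continuity, for small enough ε. ∎

Write $\Phi(x,z)=\|x_Cz_C/\bar\mu-e\|^2$, so that $\Phi\le\theta^2$ on $\mathcal N_2(\theta)$. The next lemma shows that the driver dictates the first step.

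**Lemma 9.** *Fix a coupling $T$. Suppose that for ν = 0 the step $(1,\tau_0)$ from $(e,e)$ gives a positive point with $\Phi<\theta^2$. Then this step is admissible for $\mathcal N_2(\theta)$ in $\mathrm{LP}(T,N)$ for all large $N$. The admissible first pairs with $\alpha\tau\ge\eta\tau_0$ tend uniformly to $(1,\tau_0)$ as $N\to\infty$.*

**Proof.** After the step $(1,\tau_0)$, the driver's products are $\frac7{12}+O(1/N)$. Its $N$ copies therefore contribute $O(1/N)$ to $\|u\|^2$, which proves admissibility.

Any admissible pair with $\alpha\tau\ge\eta\tau_0$ lies in $[\eta\tau_0,1]^2$ and satisfies $\|\hat x_D\hat z_D-(1-\alpha\tau)e\|\le1/\sqrt N$. By Lemma 7(ii), the only possible limit point of such pairs is $(1,\tau_0)$. ∎

## 7. Failure results

Each theorem below concerns a linear program, depending on θ and η, with a four-dimensional feasible region and a starting point on the central path at which $(1,\tau_0)$ is admissible. We call this a *centered example*. In a centered example, the first step of either version of the algorithm has $\alpha\tau\ge\eta\tau_0$. We call any admissible first step with this property *long*.

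**Theorem 10.** *For every $\theta\in(\theta^*,1)$ and $\eta\in(0,1]$ there is a centered example for $\mathcal N_2(\theta)$ in which every sequence of admissible steps that begins with a long step keeps the gap above half its initial value.*

**Proof.** Apply Lemma 8 to the model and the number ζ of Lemma 6(a). Put $\chi=k\varepsilon/(4K')$. Move $w$ slightly towards $e$. By Lemma 8(i), this gives a coupling $T$ within ε of $T^\circ$ for which, at ν = 0, the step $(1,\tau_0)$ ends at a positive point satisfying

$$\|(x,z)-(x^\circ,z^\circ)\|<\varepsilon/2,\qquad\Phi>\theta^2-\chi, \tag{14}$$

and also $\Phi<\theta^2$. By Lemma 9 and continuity, for large $N$ the problem $\mathrm{LP}(T,N)$ is a centered example in which every long step ends at a point satisfying (14).

Let the later steps be $(\alpha_i,s_i/K)$, and put $\lambda_i=\alpha_i(1+s_i^2)$. Suppose the first $j$ of them start within ε of $(x^\circ,z^\circ)$. By (2) and Lemmas 8(ii) and 6(a), each increases Φ by at least $k\lambda_i/2$. Admissibility keeps $\Phi\le\theta^2$, so

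$$\sum_{i\le j}\lambda_i\le\frac{2\chi}k=\frac\varepsilon{2K'}. \tag{15}$$

Together these steps move the point by at most ε/2. Hence the next step also starts within ε of $(x^\circ,z^\circ)$. By induction all later iterates stay in this ball, where $\bar\mu>1/2$. Initially $\bar\mu=1$. ∎

Note that the later steps may be chosen with complete foresight, and they may even increase the gap.

**Theorem 11.** *For every $\theta\in[0.735,1)$ and $\eta\in(0,1]$ there is a centered example for $\mathcal N_2(\theta)$ in which, after any long step, no pair with α = 1 is admissible.*

**Proof.** For $\theta>0.8$, use the example of Theorem 10. A full step has $\lambda_1\ge1$, contrary to (15).

For $\theta\le0.8$, apply Lemma 8 to the model and the number ζ of Lemma 6(b). By Lemma 9, for large $N$ the problem $\mathrm{LP}(T^\circ,N)$ is a centered example, and every long step ends within ε of $(x^\circ,z^\circ)$. From there, any full step with $\hat x\ge0$ gives $\Phi>\theta^2$. ∎

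For θ = 3/4, Theorems 2 and 11 show that the second subproblem of this example has admissible pairs that reduce the gap, although none has α = 1. Feasibility of the iterates therefore does not make the full step optimal.

In the wide neighborhoods, repetition does not magnify the driver's error. We control the first step through positivity instead.

**Theorem 12.** *Let $\mathcal N$ be $\mathcal N_\infty(\theta)$ or $\mathcal N_\infty^-(\theta)$, with $\theta\in(0,1)$, and let $\eta\in(0,1]$. There is a centered example in which, after any long step with α = 1, the vector $x+\Delta x$ has a negative entry for every real μ.*

**Proof.** Take the model and the number ζ of Lemma 6(c), and apply Lemma 8 with ζ/2. Append two coordinates, indexed by + and −, on which all vectors of $\mathcal C$ vanish. Prescribe $\delta x_\pm=\pm\Gamma'$ and $\delta z_\pm=-\tau_0\mp\Gamma'$ for a large Γ′. Define $x_\pm^\circ<z_\pm^\circ$ by (13) with $w_\pm=1$, so that $x_\pm^\circ<1$. Extend $T^\circ$ by the formulas in the proof of Lemma 8. At ν = 0, the new coordinates do not affect the others.

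For large $N$, the step $(1,\tau_0)$ is admissible because $\|w-e\|_\infty<\theta$. As in (10), at ν = 0 a full first step with $\tau=t\tau_0$ gives

$$\hat x_\pm=1+t^2(x_\pm^\circ-1)\pm\Gamma'\,t(1-t).$$

If both values are nonnegative and $t\ge\eta$, then $|1-t|\le1/(\eta\Gamma')$. Fix Γ′ so large that this forces $\tau<1/2$ and puts the original coordinates within ε of $(x^\circ,z^\circ)$.

Suppose the conclusion fails for arbitrarily large $N$, and pass to a subsequence along which the offending first values of τ converge. The first iterates then converge to a nonnegative point of the kind just described. Its products are at least $(1-\theta)/2$, so it is positive.

At this limit, the coordinates of the model form a ζ/2-perturbation. By continuity they form a ζ-perturbation for large $N$ in the subsequence. Lemma 6(c) gives a contradiction. ∎

## 8. Conclusions

With α free in (0,1], the Euclidean radius in the algorithm of [11] can be raised to θ\* and no further. This justifies the radius 3/4, provided the step length is postponed together with the penalty parameter. With α = 1, neither that radius nor any fixed wide neighborhood guarantees convergence.

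The failures are caused by the optimization itself. On every example, the short steps of Theorem 3 with radius $\min(\theta,0.72)$ are admissible and converge from the same starting point. A value of τ fixed in advance succeeds where the locally best one fails.

We have not settled the full step version for radii between 0.72 and 0.735. Our examples have real data and many repeated constraints, and we have not estimated the smallest $n$ at which failure occurs. They also concern the primal-dual algorithm directly, rather than the self-dual embedding used in the codes of [11].

Finally, the traps depend on the corrector entering with weight one. The later method of [9] treats this weight as a third variable. If weight zero is allowed in step 3, the note after Theorem 2 gives $O(\sqrt nL)$ iterations for every fixed Euclidean radius θ < 1.
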